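# Exact Sampling from Population Gibbs Posteriors with a Control and Validation

Claude

*Autonomous unpublished manuscript*

## Abstract

The Gibbs posterior $\rho\propto\pi e^{-\beta L}$ of the true risk $L$ is a standard reference object in learning theory, but a learner sees only examples. The exponential Bernoulli race samples it exactly for a finite class, with a cost bound polynomial in the class size. Minibatch Markov chains reach it only in the limit. This paper shows that for every hypothesis class, prior, and loss in $[0,1]$, an exact draw takes $O(\beta+\beta^2\Psi)$ examples in expectation. Here $\Psi\le 1/\ln 2$ measures the variance of loss differences under $\rho$, and the sampler does not need to know it. The sampler nominates a hypothesis, validates it against a control on fresh data, and cancels the validation bias exactly. The minimax cost is $\Theta(\beta^2)$, and we determine the optimal faster rates under Bernstein conditions. For a finite class $\mathcal H$, our bound is optimal on every instance up to a factor $O(\log|\mathcal H|)$ and the additive $\beta$ term. With a fixed budget of $T$ examples, the minimax total variation error is $e^{-\Theta(T/\beta^2)}$, up to constant prefactors.

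## 1 Introduction

A prior $\pi$, a risk $L(h)=\mathbb E_{z\sim D}\,\ell(h,z)$ and an inverse temperature $\beta$ define the *population Gibbs posterior* $\rho\propto\pi e^{-\beta L}$. It minimizes $\mathbb E_QL+\mathrm{KL}(Q\|\pi)/\beta$ over distributions $Q$. It is the localized prior of PAC-Bayesian theory (Catoni, 2007; Lever et al., 2013) and the optimal KL-regularized policy. Since $D$ is unknown, algorithms usually substitute the empirical risk, which changes the output law. Some guarantees, such as exact incentive compatibility, do not survive this substitution.

Dughmi et al. (2017) therefore formulated the problem of drawing exactly from exponential weights of unknown expectations. They solved it for $K$ alternatives with $O(\beta^4K^2\log(\beta K))$ samples. This leaves open the question that matters for learning, where classes are exponentially large or infinite: *how many examples does an exact draw require, and must that number grow with the class?*

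**Sampling Framework.** We take our focus on variance relative to a control from the experimental design of Zhang, Fiez, Liu and Liu (2025). They explore to choose a treatment, and then test it against a control on fresh data. The test protects validity, while the noise in the treatment-control comparison governs the cost. Our sampler has a similar division of work. Exploration chooses a control hypothesis and a candidate, and validation makes the output law exact. Poor exploration costs examples but cannot bias the output.

**Challenges.** First, normalizing unbiased weights introduces bias. Second, validation adds its own bias, because candidates with different noise pass at different rates. Third, the class may have no uniform convergence, so we cannot certify that all variances have been estimated well.

**Related Work.** The closest results are the exponential Bernoulli race of Dughmi et al. (2017) and the Poisson-minibatch chain of Zhang and De Sa (2019). The first is exact, but its cost depends on $K$. The second uses $O(\beta^2)$ examples per step and converges to the target. We know of no earlier exact sampler whose example complexity is bounded uniformly over hypothesis classes.

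**Contributions.**

- We give an exact sampler, `GibbsRV`, that uses $O(\beta+\beta^2\Psi)$ expected examples for every class and every $D$ (Theorem 1).
- We prove a lower bound for every instance (Theorem 2). It gives the minimax cost $\Theta(\beta^2)$ and tight rates under Bernstein conditions (Corollary 1).
- We give a worst-case optimal sampler that makes fewer than five expected calls to an empirical Gibbs oracle, and we determine the optimal error under a fixed budget (Theorem 3).

## 2 Related Works

### 2.1 Exact Simulation from Unknown Means

**Bernoulli Factories.** Keane and O'Brien (1994) characterized the functions of an unknown coin bias that can be simulated. Nacu and Peres (2005) related fast simulation to analyticity. We use their doubling factory, and our fixed-budget lower bound follows their complex-analytic viewpoint. Dughmi et al. (2017) count observations of individual coins. One example simulates any such observation, so their upper bound applies in our model.

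**Other Tools.** We use the Poisson product estimator (Beskos et al., 2006), Barker's acceptance rule and its two-coin implementation (Gonçalves et al., 2017), and coupling from the past (Propp and Wilson, 1996; Murdoch and Green, 1998). Our new ingredient is Proposition 1, which bounds the validation bias by a simulable quantity for every $D$.

### 2.2 Sampling with Estimated Losses

**Subsampling.** Chen and Ghahramani (2016) sample approximately from a finite set by racing on shared minibatches with pairwise variances. Zhang and De Sa (2019) bound the spectral gap of their chain. Theorem 3 uses that chain and adds a coupling of all starting states. Gopi et al. (2022) give efficient approximate samplers for strongly regularized convex Lipschitz losses.

**Learning the Distribution.** Pedramfar and Ravanbakhsh (2025) study regret for matching a softmax distribution from bandit feedback. Our task is to produce one draw, which does not require learning the distribution.

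## 3 Preliminaries

The symbols $\lesssim$ and $\gtrsim$ suppress universal constants.

**Model.** Let $\mathcal H$ and $\mathcal Z$ be standard Borel spaces. The learner knows a prior $\pi$ on $\mathcal H$, a measurable loss $\ell:\mathcal H\times\mathcal Z\to[0,1]$, and $\beta\ge1$. It draws i.i.d. examples from an unknown $D$, and may evaluate any hypothesis on an example it holds. The target is
$$\rho_D(dh)=\frac{e^{-\beta L(h)}\pi(dh)}{\int e^{-\beta L}\,d\pi}.$$
We write $\rho$ when $D$ is clear. A sampler is *exact* if, for every $D$, it stops almost surely and its output has law $\rho_D$. Its number of examples is $N$.

**Relative Variance.** Define
$$V(h,h')=\operatorname{Var}_{z\sim D}\big(\ell(h,z)-\ell(h',z)\big),\qquad \Psi=\inf\big\{s>0:\ \mathbb E_{(h,h')\sim\rho\otimes\rho}\,e^{V(h,h')/s}\le2\big\}.$$
Since $V\le1$, we have $\Psi\le1/\ln2$. Zhang et al. (2025) use "relative variance" for each arm's share of the variance of a treatment-control difference. Here the two hypotheses share examples, so we use the variance of the difference itself.

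**Poisson Batches.** A *batch of size $n$* is a multiset $S$ of $\mathrm{Poisson}(n)$ independent examples. For bounded measurable $g\ge0$,
$$\mathbb E\prod_{z\in S}g(z)=\exp\big(n\,\mathbb E_D[g-1]\big).\tag{1}$$
Reweighting the law of $S$ in proportion to $\prod_{z\in S}g(z)$ gives a Poisson process of intensity $ng\,dD$. We call it a *$g$-tilted batch*. If $g\le2$, it can be drawn without knowing $D$: take a batch of size $2n$ and keep each $z$ with probability $g(z)/2$.

### 3.1 Bias of the Empirical Posterior

Take two hypotheses, a uniform prior and $\beta=10$. The first has constant loss $0.3$, and the second has $\mathrm{Bernoulli}(0.4)$ loss. The population posterior gives the worse hypothesis probability about $0.27$. The empirical posterior from one example selects it with probability about $0.57$, which is worse than ignoring the data. An exact sampler never has larger expected risk than the prior.

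## 4 Characterization of the Validation Bias

Fix $n\ge8\beta$, a control $h_0\in\mathcal H$, a measurable offset $m:\mathcal H\to[-1,1]$, and a threshold $\Lambda>0$. Let
$$x_h(z)=\frac\beta n\big(\ell(h,z)-\ell(h_0,z)-m(h)\big)\in[-\tfrac14,\tfrac14].$$
Define an *unbiased weight* and an *optimistic weight* by
$$W_h(S)=e^{-\beta m(h)}\prod_{z\in S}\big(1-x_h(z)\big),\qquad U_h(S)=e^{-\beta m(h)}\prod_{z\in S}\frac1{1+x_h(z)-x_h(z)^2}.$$
Let $U(S)=\int U_h(S)\,\pi(dh)$. By (1),
$$w_h:=\mathbb E\,W_h(S)=e^{-\beta(L(h)-L(h_0))}.$$
Thus $\rho(dh)=w_h\,\pi(dh)/Z$, where $Z=\int w_h\,\pi(dh)$.

**Nomination.** Draw a batch $S$ of size $n$. If $U(S)\le\Lambda$, nominate $h$ from the sub-probability measure $U_h(S)\pi(dh)/\Lambda$. In all remaining cases there is no nominee.

**Validation.** Draw a fresh batch $S'$ of size $n$. The nominee passes with probability $W_h(S')/(W_h(S')+U_h(S))$.

To describe the outcome, let $\tilde S$ be a $(1-x_h)$-tilted batch independent of $S$, and set
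$$p=\mathbb P\big(U(S)\le\Lambda\big),\qquad b(h)=\mathbb E\left[\mathbf 1\{U(S)\le\Lambda\}\,\frac{U_h(S)}{U_h(S)+W_h(\tilde S)}\right].$$

**Proposition 1.** *For every $D$ and every choice of $(n,h_0,m,\Lambda)$:*

1. *The sub-probability law of a nominee that passes validation is $\frac Z\Lambda\,b(h)\,\rho(dh)$.*
2. *For every $h\in\mathcal H$, $\ b(h)\ge p^2/2$.*

**Removing the Bias.** The whole bias is the factor $b(h)$. It disappears if we keep a validated nominee with probability $p^2/(4b(h))$, because $p$ does not depend on $h$. By part 2, this probability is at most $1/2$, even when the control or the batch size is badly chosen. Although $p$ and $b(h)$ are unknown, fresh examples provide coins with these biases. That suffices to simulate the ratio (Lemma 1, Appendix B).

## 5 An Exact Sampling Algorithm

**Algorithm 1: Gibbs Sampling with Relative Variance (`GibbsRV`).** For $k=0,1,2,\dots$, set $n=n_k=\lceil8\beta(1.01)^k\rceil$ and run the following stage. Every step uses fresh examples.

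1. Draw $n$ examples, with empirical risk $\hat L$. Draw the control $h_0$ with law proportional to $e^{-\beta\hat L}\pi$.
2. Draw $n$ examples. Let $m(h)$ be the empirical mean of $\ell(h,\cdot)-\ell(h_0,\cdot)$.
3. Draw a batch $S_0$ of size $n$, and set $\Lambda=U(S_0)$.
4. Run nomination and validation. If no nominee passes, go to the next stage.
5. Return the nominee $h$ with probability $p^2/(4b(h))$, using Lemma 1. Otherwise go to the next stage.

**Role of the Control.** Subtracting $\ell(h_0,\cdot)$ leaves $\rho$ unchanged and cancels noise that the hypotheses share. The offset $m$ approximately centers what remains. The fluctuations of the log-weights are then governed by $\beta^2V(h,h_0)/n$.

**Role of Optimism.** The quadratic term in $U_h$ is chosen so that $\mathbb E[W_h(\tilde S)]\,\mathbb E[1/U_h(S)]=1$. Each hypothesis thus receives a bonus that compensates for its own validation noise. No variance estimate or union bound is needed.

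**Role of the Schedule.** Every stage is exact conditional on returning an output. We can therefore increase $n$ until a stage succeeds, without testing whether $n$ is large enough.

## 6 Theoretical Results

**Theorem 1.** *For every $(\mathcal H,\pi,\ell,\beta)$, `GibbsRV` is exact. For every $D$, it satisfies*
$$\mathbb E N\lesssim\beta+\beta^2\Psi.$$

**Proof Roadmap.** Proposition 1 gives exactness. Step 5 is expensive when $b(h)$ is small, but such nominees reach it proportionally less often. As a result, each stage costs $O(n)$ in expectation. A stage succeeds with constant probability once $n>4\beta^2\Psi$, and we sum over the schedule. Appendix B contains the details.

We next give a lower bound for each instance. Let $r$ be the dimension of the span, in $L^2(D)$, of the centered loss differences. Let $M$ be the least number of cells in a measurable partition of $\mathcal H$ such that $V\le1/\beta$ within each cell. Either may be infinite. Set
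$$\kappa=\max\{1,\min\{r,\log_2M\}\}.$$

**Theorem 2.** *For every $(\mathcal H,\pi,\ell,\beta)$, every exact sampler and every $D$,*
$$\mathbb EN\ \ge\ \frac{\beta^2\Psi}{40\,\kappa}-2\beta.$$

**Complexity Measure $\Psi$.** Let $N'$ be the cost of any other exact sampler, including one tuned to the instance. The two theorems give
$$\mathbb EN_{\texttt{GibbsRV}}\lesssim\kappa\,(\mathbb EN'+\beta).$$
For $2\le|\mathcal H|<\infty$, we have $\kappa\le\log_2|\mathcal H|$. For binary classification with VC dimension $d\ge1$, the covering bound of Haussler (1995) gives $\kappa\lesssim d\log(2\beta)$. For bounded $r$, the factor is constant. Since $\Psi$ averages over $\rho$, it also captures the usual conditions for fast rates.

**Corollary 1.**

1. *Let $h^*$ minimize $L$ and write $\Delta(h)=L(h)-L(h^*)$. Suppose the Bernstein condition $V(h,h^*)\le B\Delta(h)^\alpha$ holds for all $h$, with $B>0$ and $\alpha\in[0,1]$. If $\Gamma\ge1$ and $\int e^{-\beta\Delta}d\pi\ge e^{-\Gamma}$, then `GibbsRV` satisfies*
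$$\mathbb EN\lesssim\beta+B\,\Gamma^\alpha\beta^{2-\alpha}.$$
2. *For $B=1$, every $\alpha\in[0,1]$ and every $1\le\Gamma\le\beta$, there is such an instance on which every exact sampler has $\mathbb EN\gtrsim\Gamma^\alpha\beta^{2-\alpha}$. In particular, the minimax cost over all instances is $\Theta(\beta^2)$.*
3. *Suppose $\mathcal H\subseteq\mathbb R^d$ is convex, $\pi$ has a log-concave density, $L$ is $\lambda$-strongly convex, and each $\ell(\cdot,z)$ is $G$-Lipschitz. Then `GibbsRV` satisfies $\mathbb EN\lesssim\beta(1+G^2/\lambda)$ in every dimension.*

**Comparison to the Bernoulli Race.** For a uniform prior on $K\ge2$ hypotheses, we may take $\Gamma=1+\ln K$. The earlier bound $O(\beta^4K^2\log(\beta K))$ becomes $O(\beta^2)$ in general. It becomes $O(\beta\log K)$ when some hypothesis has zero risk, since the Bernstein condition then holds with $B=\alpha=1$.

### 6.1 Discussions on Computation and Fixed Budgets

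`GibbsRV` evaluates the integral $U(S)$, which can be expensive. A second sampler gives up variance adaptation and avoids all integrals. For $\eta=1/(2\beta)$ and a finite multiset $S$, it only needs an oracle that samples from
$$Q_S(dh)\propto\pi(dh)\prod_{z\in S}\big(1-\eta\,\ell(h,z)\big).$$
This is an empirical Gibbs posterior for the loss $-\ln(1-\eta\ell)$. It is log-concave when $\pi$ is log-concave and the losses are convex.

**Theorem 3.**

1. *There is an exact sampler that uses at most $3.3\beta^2$ examples and $4.5$ oracle calls in expectation. Truncated at $T$ examples, its output is within $4e^{-T/(6\beta^2)}$ of $\rho_D$ in total variation.*
2. *There are universal constants $c,C>0$ and a problem with two hypotheses such that, for all $\beta\ge1$ and all $T$, every algorithm using at most $T$ examples has worst-case total variation error at least $c\,e^{-CT/\beta^2}$.*

For small $\delta$, a fixed budget must therefore be $\Theta(\beta^2\log(1/\delta))$ to guarantee error $\delta$. Random stopping achieves zero error at expected cost $\Theta(\beta^2)$.

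## 7 Conclusion

A population Gibbs posterior can be sampled exactly from $O(\beta^2)$ expected examples for every hypothesis class, and this is optimal in the worst case. Validation against a control improves the cost to $O(\beta+\beta^2\Psi)$ without knowledge of the variances. Two questions remain: closing the factor $\kappa$ on individual instances, and obtaining variance adaptation from a sampling oracle alone.

## A Proof of Proposition 1

Write $I=\mathbf 1\{U(S)\le\Lambda\}$. The sub-probability law of a validated nominee is
$$\frac{\pi(dh)}\Lambda\,\mathbb E\left[I\,\frac{U_h(S)\,W_h(S')}{U_h(S)+W_h(S')}\right].$$
The ratio $W_h(S')/w_h$ is the density of the law of $\tilde S$ with respect to that of $S'$. The expectation therefore equals $w_hb(h)$, which proves part 1.

For part 2, equation (1) gives
$$\mathbb E\,W_h(\tilde S)=\frac{\mathbb E[W_h(S')^2]}{w_h}=e^{-\beta m(h)}e^{-n\mathbb E_D[x_h-x_h^2]},\qquad \mathbb E\frac1{U_h(S)}=e^{\beta m(h)}e^{n\mathbb E_D[x_h-x_h^2]}.\tag{2}$$
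By independence, $\mathbb E[W_h(\tilde S)/U_h(S)]=1$. The Cauchy–Schwarz inequality now yields
$$p^2=(\mathbb EI)^2\le\mathbb E\left[\frac{I\,U_h(S)}{U_h(S)+W_h(\tilde S)}\right]\,\mathbb E\left[1+\frac{W_h(\tilde S)}{U_h(S)}\right]=2b(h).\qquad\blacksquare$$

## B Proof of Theorem 1

We use the following fact here and in later sections. If $X\in\mathbb R^r$ satisfies $\mathbb Ee^{\langle v,X\rangle}\le e^{\sigma^2\|v\|^2/2}$ for all $v$, then
$$\mathbb Ee^{t\|X\|^2}\le(1-2t\sigma^2)^{-r/2}\qquad\text{for }0\le 2t\sigma^2<1.\tag{3}$$
This follows by averaging the hypothesis over $v\sim\mathcal N(0,2tI_r)$.

**Lemma 1.** *Given coins of unknown biases $a$ and $b>0$ with $a\le b/2$, a coin of bias $a/b$ can be simulated with $O(1/b)$ expected flips.*

*Proof.* Repeatedly choose one of the two coins uniformly and flip it, until a head appears. Report whether that head came from the $a$-coin. This gives a coin of bias $s=a/(a+b)\le1/3$, using $2/(a+b)$ expected flips.

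Nacu and Peres (2005, Theorem 1) show that, for each $\varepsilon>0$, a $2s$-coin can be simulated from $s$-coins, with a flip count that has exponential tails uniformly over $s\in[0,1/2-\varepsilon]$. We take $\varepsilon=1/6$. Draw $j\ge1$ with probability $2^{-j}$, flip $j$ independent $2s$-coins, and report whether all are heads. The resulting bias is
$$\sum_{j\ge1}2^{-j}(2s)^j=\frac s{1-s}=\frac ab.$$
This uses $O(1)$ expected $s$-coins, so Wald's identity gives the cost. $\blacksquare$

In Step 5 we apply Lemma 1 with $a=p^2/4$ and $b=b(h)$. Proposition 1 gives $a\le b/2$, and shows that $b(h)>0$ almost surely when this step is reached. The $a$-coin needs two batches of size $n$. The $b$-coin needs one batch of size $n$ and one tilted batch. Each flip thus costs at most $3n$ expected examples.

**Lemma 2.** *A stage with parameter $n$ uses $O(n)$ expected examples. Its output has sub-probability law $q_n\rho$, where $q_n=\mathbb E[Zp^2/(4\Lambda)]$.*

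*Proof.* Condition on $(h_0,m,\Lambda)$. By Proposition 1, the output has law
$$\frac Z\Lambda\,b(h)\,\rho(dh)\cdot\frac{p^2}{4b(h)}=\frac{Zp^2}{4\Lambda}\,\rho(dh).$$
Averaging proves the second claim.

Steps 1–4 cost at most $5n$ expected examples. The conditional expected cost of Step 5 is
$$\int\frac Z\Lambda\,b(h)\cdot O\!\left(\frac n{b(h)}\right)\rho(dh)=O\!\left(\frac{nZ}\Lambda\right).$$
Now condition only on $(h_0,m)$. Since $\Lambda/Z=\int(U_h(S_0)/w_h)\,\rho(dh)$, Jensen's inequality and (2) give
$$\mathbb E\frac Z\Lambda\le\int\mathbb E\frac{w_h}{U_h(S_0)}\,\rho(dh)=\int e^{-n\mathbb E_Dx_h^2}\,\rho(dh)\le1.\qquad\blacksquare$$

**Lemma 3.** *If $n\ge8\beta$ and $n>4\beta^2\Psi$, then $q_n\ge1/72$.*

*Proof.* Let $J(h_0)=\int e^{4\beta^2V(h,h_0)/n}\rho(dh)$. By the definition of $\Psi$, we have $\int J\,d\rho\le2$. We average over the threshold, the offset and the control, in that order.

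*The threshold.* Fix $(h_0,m)$. For $|x|\le1/4$,
$$\frac1{1+x-x^2}=1-x+\frac{x^2(2-x)}{1+x-x^2}\le1-x+4x^2.$$
By (1), it follows that $\mathbb E\Lambda\le ZA$, where $A=\int e^{4n\mathbb E_Dx_h^2}\rho(dh)$. Also $\mathbb Ep=\mathbb P(U(S)\le U(S_0))\ge1/2$, because $S$ and $S_0$ are i.i.d. By Cauchy–Schwarz,
$$\mathbb E\frac{Zp^2}{4\Lambda}\ge\frac{Z(\mathbb Ep)^2}{4\,\mathbb E\Lambda}\ge\frac1{16A}.$$

*The offset.* Fix $h_0$ and let $\xi_h=m(h)-L(h)+L(h_0)$. Since $\beta/n\le1/8$,
$$4n\,\mathbb E_Dx_h^2=\frac{4\beta^2}n\big(V(h,h_0)+\xi_h^2\big)\le\frac{4\beta^2}nV(h,h_0)+\frac{n\xi_h^2}{16}.$$
By Hoeffding's lemma, $\sqrt n\,\xi_h$ satisfies the hypothesis of (3) with $\sigma=1$. Hence $\mathbb Ee^{n\xi_h^2/16}\le(7/8)^{-1/2}\le9/8$, and $\mathbb E[A\mid h_0]\le\frac98J(h_0)$. By Jensen's inequality, the success probability given $h_0$ is at least $1/(18J(h_0))$.

*The control.* Let $\zeta(h,h_0)=\hat L(h)-\hat L(h_0)-L(h)+L(h_0)$. The law of the control has the following density with respect to $\rho$:
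$$\mathbb E\left[\Big(\int e^{-\beta\zeta(h,h_0)}\rho(dh)\Big)^{-1}\right].$$
For fixed $h$ and $h_0$, the inequality $e^y\le1+y+y^2$ on $[-1,1]$ gives $\mathbb Ee^{-\beta\zeta(h,h_0)}\le e^{\beta^2V(h,h_0)/n}$. By Jensen's inequality, the density is therefore at least $1/J(h_0)$.

Combining these bounds and applying Jensen's inequality once more,
$$q_n\ge\frac1{18}\int J^{-2}\,d\rho\ge\frac1{18}\Big(\int J\,d\rho\Big)^{-2}\ge\frac1{72}.\qquad\blacksquare$$

We now prove the theorem. Let $k_0$ be the first index with $n_{k_0}>4\beta^2\Psi$, so that $n_{k_0}\lesssim\beta+\beta^2\Psi$. The stages are independent. By Lemma 3, stage $k_0+j$ is reached with probability at most $(71/72)^j$, so the algorithm stops almost surely. By Lemma 2 its output law is a multiple of $\rho$, and hence equals $\rho$. Since $1.01\cdot71/72<1$,
$$\mathbb EN\lesssim\sum_{k<k_0}n_k+n_{k_0}\sum_{j\ge0}\Big(1.01\cdot\frac{71}{72}\Big)^j\lesssim\beta+\beta^2\Psi.\qquad\blacksquare$$

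## C Proof of Theorem 2

We may assume that $\bar N=\mathbb E_DN$ and $\kappa$ are finite. We use the standard change-of-measure argument (see Kaufmann et al., 2016). If $\ln(dD/dD')$ is bounded $D$-almost surely, Wald's identity shows that the KL divergence between the stopped transcripts under $D$ and $D'$ is $\bar N\,\mathrm{KL}(D\|D')$. Data processing and exactness then give
$$\bar N\,\mathrm{KL}(D\|D')\ge\mathrm{KL}(\rho_D\|\rho_{D'}).\tag{4}$$

Norms and inner products below are in $L^2(D)$. Define
$$\phi_h=\ell(h,\cdot)-L(h)-\int\big(\ell(h',\cdot)-L(h')\big)\,\rho(dh').$$
Then $|\phi_h|\le2$, $\mathbb E_D\phi_h=0$, $\int\phi_h\,\rho(dh)=0$, and $V(h,h')=\|\phi_h-\phi_{h'}\|^2$.

**Step 1: bounded directions.** Let $f$ have mean zero and $|f|\le1/2$, and set $dD'=(1-f)\,dD$. Then $\mathrm{KL}(D\|D')=-\mathbb E_D\ln(1-f)\le\|f\|^2$. Also $\rho_{D'}(dh)\propto e^{\beta\langle\phi_h,f\rangle}\rho(dh)$. Thus (4) implies
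$$\ln\mathbb E_\rho\,e^{\beta\langle\phi_h,f\rangle}\le\bar N\|f\|^2.$$

**Step 2: all directions.** For any $f\in L^2(D)$, let $f_1$ be $f$ clipped to $[-1/4,1/4]$. Pointwise $|f-f_1|\le f^2$, so $|\langle\phi_h,f-f_1\rangle|\le2\|f\|^2$. Step 1 applies to $f_1-\mathbb E_Df_1$, whose norm is at most $\|f\|$. Hence $\ln\mathbb E_\rho e^{\beta\langle\phi_h,f\rangle}\le(\bar N+2\beta)\|f\|^2$. Equivalently,
$$\mathbb E_\rho\,e^{\langle\phi_h,g\rangle}\le e^{\tau^2\|g\|^2/2}\quad\text{for all }g\in L^2(D),\qquad\tau^2=\frac{2(\bar N+2\beta)}{\beta^2}.\tag{5}$$
The theorem is equivalent to $\Psi\le20\kappa\tau^2$, which we prove in two cases.

**Case 1: $r\le\kappa$.** Under $\rho\otimes\rho$, the vector $\phi_h-\phi_{h'}$ satisfies the hypothesis of (3) with $\sigma^2=2\tau^2$. Therefore
$$\mathbb Ee^{V/(8\kappa\tau^2)}\le\big(1-\tfrac1{2\kappa}\big)^{-\kappa/2}\le\sqrt2,$$
and $\Psi\le8\kappa\tau^2$.

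**Case 2: $\log_2M\le\kappa$.** Consider a cell $j$ with posterior mass $\rho_j>0$, and let $\psi_j$ be the conditional $\rho$-mean of $\phi_h$ on it. By Jensen's inequality and (5), $\rho_je^{\langle\psi_j,g\rangle}\le e^{\tau^2\|g\|^2/2}$. Taking $g=\psi_j/\tau^2$ gives $\|\psi_j\|^2\le2\tau^2\ln(1/\rho_j)$.

For $h$ in this cell, $\|\phi_h-\psi_j\|^2\le1/\beta\le\tau^2/4$. Hence $\|\phi_h\|^2\le\tau^2(4\ln(1/\rho_j)+1/2)$. For $h$ and $h'$ in cells $j$ and $j'$, it follows that
$$V(h,h')\le\tau^2\big(8\ln(1/\rho_j)+8\ln(1/\rho_{j'})+2\big).$$
By concavity, $\sum_j\rho_j^{1-a}\le M^a$ for $0\le a\le1$. Therefore
$$\mathbb Ee^{V/(20\kappa\tau^2)}\le e^{0.1}\Big(\sum_j\rho_j^{1-0.4/\kappa}\Big)^2\le e^{0.1}\,2^{0.8}<2.\qquad\blacksquare$$

## D Proof of Corollary 1

**Part 1.** Let $Y=\beta\Delta(h)/\Gamma$ with $h\sim\rho$, and let $Y'$ be the same quantity for an independent $h'\sim\rho$. We have $\mathbb E_\rho e^{\beta\Delta}=1/\int e^{-\beta\Delta}d\pi\le e^\Gamma$. Since $\Gamma\ge1$, Jensen's inequality gives $\mathbb Ee^Y\le e$.

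Put $s=2B(\Gamma/\beta)^\alpha$. Since $y^\alpha\le1+y$ for $y\ge0$,
$$V(h,h')\le2V(h,h^*)+2V(h',h^*)\le s(2+Y+Y').$$
Thus $\mathbb Ee^{V/s}\le e^4$, and so $\mathbb Ee^{V/(6s)}\le e^{2/3}<2$. This gives $\Psi\le12B(\Gamma/\beta)^\alpha$, and Theorem 1 applies.

**Part 2.** Let $\mathcal H=\{h^*,h_1\}$ and $\mathcal Z=\{-1,0,1\}$, with $\ell(h^*,z)=(1-z)/2$ and $\ell(h_1,z)=(1+z)/2$. Set $\epsilon=\Gamma/(2\beta)\le1/2$ and
$$D(\pm1)=\frac{\epsilon^\alpha\pm\epsilon}2,\qquad\frac{\pi(h_1)}{\pi(h^*)}=e^{\beta\epsilon}.$$
Then $\Delta(h_1)=\epsilon$ and $V(h_1,h^*)=\epsilon^\alpha-\epsilon^2\in[\epsilon^\alpha/2,\epsilon^\alpha]$. Also $\int e^{-\beta\Delta}d\pi=2/(1+e^{\beta\epsilon})\ge e^{-\Gamma}$. So the assumptions of part 1 hold with $B=1$.

The posterior $\rho$ is uniform. Hence $\Psi=V(h_1,h^*)/\ln3\gtrsim(\Gamma/\beta)^\alpha$ and $\kappa=1$. Theorem 2 gives
$$\mathbb EN+2\beta\gtrsim\Gamma^\alpha\beta^{2-\alpha}.$$

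It remains to show $\mathbb EN\gtrsim\beta$. Let $D'$ be the equal mixture of $D$ and the point mass at $1$, so $\mathrm{KL}(D\|D')\le\ln2$. The mean of $z$ increases by $(1-\epsilon)/2\ge1/4$. By convexity of $\ln\cosh$,
$$\mathrm{KL}(\rho_D\|\rho_{D'})\ge\ln\cosh(\beta/8)\ge\beta\ln\cosh(1/8).$$
Now (4) gives $\mathbb EN\gtrsim\beta$. The minimax claim follows from the case $\alpha=0$ and Theorem 1.

**Part 3.** The measure $\rho$ is $\beta\lambda$-strongly log-concave. For such a measure, every $G$-Lipschitz function $f$ satisfies $\mathbb Ee^{t(f-\mathbb Ef)}\le e^{t^2G^2/(2\beta\lambda)}$ for all real $t$ (Bakry et al., 2014).

For fixed $z$, apply (3) to $X_z=\ell(h,z)-\ell(h',z)$ with $\sigma^2=2G^2/(\beta\lambda)$. For $s=8G^2/(\beta\lambda)$, this gives $\mathbb E_{\rho\otimes\rho}e^{X_z^2/s}\le\sqrt2$. By Jensen's inequality, $e^{V(h,h')/s}\le\mathbb E_De^{X_z^2/s}$. Hence $\Psi\le s$, and Theorem 1 applies. $\blacksquare$

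## E Proof of Theorem 3

**Part 1.** Let $n=2\beta^2$, so that $\eta=\beta/n$. Define a random map $\Phi:\mathcal H\to\mathcal H$ as follows.

1. Draw independent batches $S$ and $R$ of sizes $n-\beta$ and $\beta$.
2. Give each $z\in R$ an independent uniform mark $u_z\in[0,1]$. Let $R_h=\{z\in R:u_z>\ell(h,z)\}$.
3. Draw i.i.d. proposals $g_1,g_2,\ldots\sim Q_S$ and i.i.d. uniform variables $t_1,t_2,\ldots\in[0,1]$, as needed.
4. Let $\Phi(h)$ be the first $g_j$ with $t_j\le\prod_{z\in R_h}(1-\eta\ell(g_j,z))$.

For fixed $h$, the union $S\cup R_h$ is a Poisson process of intensity $n(1-\eta\ell(h,\cdot))\,dD$. Given the batches and marks, step 4 is rejection sampling from $Q_{S\cup R_h}$.

Now take independent $h\sim\pi$ and a batch $S'$ of size $n$, and reweight their joint law by $\prod_{z\in S'}(1-\eta\ell(h,z))$. By (1), the marginal of $h$ becomes $\rho$. The two conditional laws are the tilted batch above and $Q_{S'}$. Therefore $\Phi$ preserves $\rho$.

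Call $\Phi$ *coalescent* if $t_1\le(1-\eta)^{|R|}$. In that case $\Phi(h)=g_1$ for every $h$. This event has probability $e^{-\beta\eta}=e^{-1/2}$.

Draw independent maps $\Phi_1,\Phi_2,\dots$ until the first coalescent one, $\Phi_\nu$. Return the constant value of $\Phi_1\circ\cdots\circ\Phi_\nu$. For an independent $h\sim\rho$, the variable $\Phi_1\circ\cdots\circ\Phi_k(h)$ has law $\rho$ and equals the output whenever $k\ge\nu$. Letting $k\to\infty$ proves exactness.

We have $\mathbb E\nu=e^{1/2}$, so Wald's identity gives $\mathbb EN=2e^{1/2}\beta^2\le3.3\beta^2$. A map needs no proposals beyond the first $j$ with $t_j\le(1-\eta)^{|R|}$. This index has mean
$$\mathbb E(1-\eta)^{-|R|}=e^{\beta\eta/(1-\eta)}\le e.$$
The expected number of oracle calls is thus at most $e^{3/2}\le4.5$.

For the fixed budget, let $k=\lfloor T/(4\beta^2)\rfloor$. The first $k$ maps use a Poisson number of examples with mean at most $T/2$. By the Chernoff bound,
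$$\mathbb P(N>T)\le(1-e^{-1/2})^k+e^{-T/6}\le e^{-0.9k}+e^{-T/6}\le4e^{-T/(6\beta^2)}.$$
Returning an arbitrary hypothesis on this event changes the law by at most this amount.

**Part 2.** Let $\mathcal H=\mathcal Z=\{-1,1\}$, with a uniform prior and $\ell(h,z)=(1-hz)/2$. If $\mathbb E_Dz=x$, then $\mathbb E_\rho h=\tanh(\beta x/2)$.

The mean output of an algorithm that uses at most $T$ examples has the form
$$f(x)=\sum_{z\in\{-1,1\}^T}a(z)\prod_{j=1}^T\frac{1+z_jx}2,\qquad|a(z)|\le1.$$
For every complex $x$, this polynomial satisfies
$$|f(x)|\le\Big(\frac{|1+x|+|1-x|}2\Big)^T\le(1+|x|^2)^{T/2}.$$

Let $\delta$ be the algorithm's worst-case total variation error. Then $|f(x)-\tanh(\beta x/2)|\le2\delta$ on $[-1,1]$. The entire function $F(y)=f(2y/\beta)\cosh y-\sinh y$ therefore satisfies
$$|F|\le8\delta\ \text{ on }[-\tfrac12,\tfrac12],\qquad|F|\le8e^{8T/\beta^2}\ \text{ on }\{|y|\le2\},\qquad|F(i\pi/2)|=1.$$

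Let $\omega\in(0,1)$ be the harmonic measure of $[-1/2,1/2]$ at the point $i\pi/2$ in the upper half-disk of radius $2$. It is a universal constant. Since $\ln|F|$ is subharmonic, its value at $i\pi/2$ is at most its boundary average under harmonic measure (the two-constants theorem; Ransford, 1995). Hence
$$1\le8\,\delta^\omega\,e^{8T/\beta^2}.$$
This proves the claim with $c=8^{-1/\omega}$ and $C=8/\omega$. $\blacksquare$
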